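# Approval-preferential voting and the no-show paradox. A characterization of the approval choice for four or more proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for approval-preferential voting try to improve on the count of approvals by consulting the voters' rankings. This article asks whether that can be done without rewarding abstention. Consider a method for four or more proposals that accepts every strict ranking with an approval threshold and satisfies participation, with ties read optimistically. Suppose that it selects a proposal alone whenever this is both the only approval winner and the Condorcet winner, and that it never keeps the status quo against a nearly unanimous approval. We prove that if the method depends only on the proportions of the ballots, then every proposal that it chooses is an approval winner. Without this last assumption, the shortfall in approvals is bounded by an absolute constant. The result contains Moulin's no-show theorem and leads to a characterization of approval voting among methods that have access to full rankings. The number four is exact: for two or three proposals we give a method that satisfies all these conditions and does let preferences overturn approvals.

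> *Les absents ont toujours tort*
> (Destouches, 1717, *L'Obstacle imprévu*)

## 0 Introduction

An assembly must decide between two proposals $a$ and $b$, with the possibility of rejecting both. The hundred members who are present vote in this way:

$$45:\ a>b\,|\,,\qquad 10:\ a\,|\,b\,,\qquad 45:\ b\,|\,a\,. \tag{1}$$

Each ballot lists the proposals from best to worst, and the approved ones come before the bar. The assembly follows the rule of Swiss referenda: a proposal needs a majority of approvals, and if both have it, the preferences decide. Here $a$ has 55 approvals, $b$ has 90, and 55 members prefer $a$. So $a$ is adopted.

Now let twenty more members arrive in time to vote. They dislike both proposals, especially $b$, and so they vote $|\,a>b$. This deprives $a$ of its majority, and $b$ is adopted. The newcomers would have done better by staying away.

This cannot happen if one simply takes the most approved option, but then the rankings go unused. Camps, Mora and Saumell (2014, §1.3) ask for a sensible way of using them to refine the approval choice. They survey the existing attempts and add their own, the path-revised approval choice. They also recall that Condorcet, in his last writings, was ready to pass over the winner of all paired comparisons in favour of a candidate whose merit is more certain.

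This raises a hope. By Moulin (1988), every method that always elects the Condorcet winner among four or more options sometimes rewards abstention. A method in the spirit of the later Condorcet is under no such obligation. It is only bound to choose the Condorcet winner when the approvals point to the same option. Between the approval choice and the Condorcet methods there seems to be ample room for a compromise under which voting never harms the voter.

We show that there is no such room when there are four or more proposals. We assume that the method depends only on the proportions of the ballots and does not keep the status quo against a nearly unanimous approval. *If such a method never rewards abstention, and follows the two kinds of information when they agree, then it only ever adopts proposals of maximum approval.* Preferences can still break exact ties, and they can have a say in whether anything is adopted at all. They cannot put one proposal ahead of a more approved one. For two or three proposals, on the contrary, a true compromise exists.

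Section 1 reviews the existing methods and the closest earlier results. Section 2 states the theorems and shows by examples that each hypothesis is needed. The proofs are in Appendix A.

## 1 Existing methods and known obstacles

### 1.1 Ways of combining approval and preference

We follow the survey of Camps, Mora and Saumell (2014, §1). Besides the proposals there is a default option $0$, the status quo, and approving a proposal means ranking it above $0$. The *approval choice* maximizes the number of approvals minus the number of disapprovals, the default being given the value zero.

Several methods use the approvals to make a shortlist. The *Swiss procedures* apply Copeland's rule to the proposals that are approved by a majority. *Preference-approval voting* (Brams and Sanver, 2009) selects the Condorcet winner of those same proposals if there is one, and otherwise resorts to the approvals again. *Approval voting with a runoff* (Sanver, 2010) lets a majority decide between the two most approved proposals.

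Two other methods rely on paths. Let $V_{xy}$ be the number of voters who prefer $x$ to $y$. The strength of a path $x_0x_1\dots x_k$ is the least of the numbers $V_{x_ix_{i+1}}$. The path score $V^*_{xy}$ is the greatest strength of a path from $x$ to $y$. *Schulze's method* (Schulze, 2011) treats $0$ as one more option and chooses those $x$ with $V^*_{xy}\ge V^*_{yx}$ for all $y\neq x$. The *path-revised approval choice* maximizes $V^*_{x0}-V^*_{0x}$, again with the value zero for the default.

### 1.2 What if both kinds of information agree?

These methods settle a conflict between approvals and preferences in different ways. But suppose that the ballots are complete, and that one proposal has more approvals than any other and also beats every option by a majority. Then all of them choose that proposal alone (§A.6). We call this property *concordance*. It is much weaker than the Condorcet principle, since the approval choice itself has it.

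### 1.3 The no-show paradox

The gain from abstention was given its name by Fishburn and Brams (1983), and its absence is known as *participation*. Moulin (1988) proved that participation is incompatible with the Condorcet principle for four or more options, whereas the maximin rule reconciles them for three. Jimeno, Pérez and García (2009) extended the incompatibility to methods that allow ties. Brandt, Geist and Peters (2017) found the least numbers of voters for which it holds with four options. Holzman (1988) studied a version with qualified majorities, and Holliday (2026) obtained an impossibility for Condorcet methods from a weaker form of participation together with other axioms. For three options, Brandt, Dong and Peters (2024) showed that a homogeneous Condorcet method with optimistic participation must refine maximin.

Moulin's theorem applies to those combined methods that turn into a Condorcet method when everybody approves everything, as the Swiss procedures do. However, concordance requires nothing of such votes, and the path-revised approval choice just declares a tie between all proposals. More generally, concordance and participation do not contradict each other. The question is which methods satisfy both.

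### 1.4 Axiomatic results about approval

The classical characterizations of approval voting (Fishburn, 1978; see Brandl and Peters, 2022) start from ballots that contain approvals only. So they cannot tell whether a ranking ought to be disregarded.

For ballots with both kinds of information, there are impossibility results about manipulation (Erdamar, Sanver and Sato, 2017) and about Arrow's independence condition (Kruger and Sanver, 2021). Delemazure, Lang, Laslier and Sanver (2022) prove several others within the family of runoff rules. We know of no earlier result that derives the approval choice from participation in this setting.

### 1.5 When may the default be chosen?

Some restriction on the default turns out to be necessary, because a method can use it as a cushion between two proposals (§2.6.2). We ask only that the default is not chosen when some proposal is approved by a large enough fraction of the voters. Any fixed fraction below one will do. In an election where some candidate must be appointed, the condition holds automatically.

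## 2 The rigidity of the approval choice

### 2.1 Ballots, scores and methods

Let $A$ be a set of $m$ **proposals**, and let $A_0=A\cup\{0\}$ be the set of **options**. A **complete ballot** is a strict ranking of $A_0$. *We assume throughout that every complete ballot is admissible.* Finitely many other kinds of ballot may be admitted too, for instance with ties or omissions.

A **profile** is a finite non-empty list of ballots. We write $P+r$ for the result of appending the ballot $r$ to $P$, and $kP$ for $k$ copies of $P$. The **margin** $M_{xy}$ is the number of ballots that prefer $x$ to $y$ minus the number that prefer $y$ to $x$. In particular, $M_{xx}=0$. The **approval score** of $x$ is

$$\alpha_x=\tfrac12 M_{x0}.$$

With complete ballots, the difference $\alpha_y-\alpha_x$ for two proposals is the difference between their numbers of approvals. In all cases, one ballot changes $M_{xy}$ and $\alpha_y-\alpha_x$ by at most 1.

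The **deficit** of a proposal $x$ is $\max_{y\in A}\alpha_y-\alpha_x$. The proposals of deficit zero are the **approval winners**. A proposal $y$ is a **double winner with lead** $\ell>0$ if

$$\alpha_y-\alpha_x\ge\ell\quad\text{for all }x\in A\setminus\{y\},\qquad M_{yx}\ge\ell\quad\text{for all }x\in A_0\setminus\{y\}.$$

A **method** $F$ assigns to each profile a non-empty set $F(P)\subseteq A_0$, whose members are said to be chosen. Our three conditions are the following.

**Concordance.** If $y$ is a double winner of $P$, with any positive lead, then $F(P)=\{y\}$.

**Participation.** If $x\in F(P)$ and $r$ is a complete ballot, then $F(P+r)$ contains $x$ or some option that $r$ ranks above $x$.

**Near-unanimity.** There is a number $\theta$ with $0<\theta<1$ such that $0\notin F(P)$ whenever some proposal is approved on at least a fraction $\theta$ of the ballots.

For single-valued methods, the second condition is Moulin's. For methods with ties, it is the optimistic version of Jimeno, Pérez and García (2009). Corollary 2 below gives a statement in which ties play no part.

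A method is **homogeneous** if it depends only on the relative frequencies of the ballots. A homogeneous method is **upper semicontinuous** if, for every $P$, one has $F(Q)\subseteq F(P)$ whenever the frequencies of $Q$ are close enough to those of $P$.

### 2.2 Four or more proposals

**Theorem 1** (proof in §A.3). *There is an absolute constant $K$ with the following property. Let $m\ge4$, and let $F$ satisfy concordance, participation and near-unanimity. Then every proposal chosen by $F$ has a deficit smaller than $K$. If $F$ is also homogeneous, then every proposal chosen by $F$ is an approval winner.*

The constant does not depend on $F$, $m$, $\theta$ or the number of voters. The first assertion requires no symmetry between voters or between proposals. Neither assertion requires monotonicity, continuity, or that the method be a function of the margins.

One might hope to escape by ignoring double winners whose lead is very small. The next statement, which does not assume concordance, limits this possibility. Any departure from the approval winners forces the method to overrule a double winner whose lead is proportional to that departure.

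**Theorem 2** (proof in §A.3). *There are an absolute constant $K$, and a constant $C$ depending only on $\theta$, with the following property. Let $m\ge4$, and let $F$ satisfy participation and near-unanimity with the fraction $\theta$. Suppose that, from some profile of $n$ ballots, $F$ chooses a proposal of deficit at least $K\ell$, where $\ell$ is a positive integer. Then there is a profile $Q$ of at most $Cn$ ballots that has a double winner with lead $\ell$, and such that $F(Q)$ contains a different proposal.*

Proofs of Moulin's theorem start from a profile designed for the purpose. Here we must start from whatever profile exhibits a deficit, since elsewhere the method might agree with the approval choice. We therefore add ballots so as to carry the deficit to a profile of our choosing. A ballot can be added safely when it ranks the chosen proposal above the most approved one. Other ballots, which alter the approvals, force the method to reveal further pairs of this kind. With four proposals, this gives enough freedom to steer their margins in any direction. We steer them towards a majority cycle of length four, where an argument in Moulin's manner finishes the proof.

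### 2.3 Consequences

**Moulin's theorem.** Take a method for strict rankings of $m\ge4$ candidates that always chooses the Condorcet winner alone, and apply it to complete ballots by ignoring the position of $0$. It satisfies concordance and near-unanimity. From $k+1$ ballots $b>a>0>\cdots$ and $k$ ballots $a>0>b>\cdots$ it chooses $b$, whose deficit is $k$. Since $k$ is arbitrary, Theorem 1 shows that the method violates participation. This recovers the theorem of Moulin and its optimistic extension, although not their bounds on the number of voters.

**A characterization.** Adding upper semicontinuity, one of the requirements of Camps, Mora and Saumell, determines the ties as well.

**Corollary 1** (proof in §A.4). *Let $m\ge4$, and let $F$ satisfy concordance, participation, homogeneity and upper semicontinuity.*

*(a) If $F$ never chooses the default, then $F(P)$ is always the set of all approval winners.*

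*(b) If $F$ chooses only the default when every proposal has $\alpha_x<0$, and does not choose it when some proposal has $\alpha_x>0$, then $F$ is the approval choice.*

*Conversely, both of these methods have the four properties.*

**The paradox is not a matter of ties.** Suppose that a homogeneous method is defined for all non-zero vectors of non-negative real frequencies. Call such a vector **regular** if the method makes one and the same single choice throughout a neighbourhood of it.

**Corollary 2** (proof in §A.4). *Let $m\ge4$. Let $F$ be a homogeneous method on real frequencies that satisfies concordance and near-unanimity, and whose regular vectors are dense. Suppose that at some regular vector it chooses a proposal of positive deficit. Then there are a vector $U$ and a complete ballot $r$ such that $U$ and $U+r$ are both regular, and $r$ strictly prefers the choice at $U$ to the choice at $U+r$.*

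By regularity, the paradox persists on an open set of frequencies. In particular, it occurs for a group of like-minded voters in a finite electorate.

### 2.4 Two or three proposals

With fewer proposals the conclusion of Theorem 1 fails. Fix $\lambda$ with $0<\lambda<\frac12$. For $x\in A$ put

$$\mu_x=\min_{z\in A\setminus\{x\}}M_{xz},\qquad s_x=M_{x0}-\lambda\Big(\max_{z\in A}\mu_z-\mu_x\Big), \tag{2}$$

and put $s_0=0$. Thus the approval margin of a proposal is reduced in proportion to how far it stands from being the maximin winner.

**Theorem 3** (proof in §A.5). *Let $m\in\{2,3\}$. The method that chooses the options of maximum score (2) satisfies concordance, participation, near-unanimity, homogeneity and upper semicontinuity. It is monotonic: a chosen option remains chosen when its margins over other options increase and the margins among those others stay fixed. For some profiles its only choice is a proposal of positive deficit.*

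With $\lambda=\frac14$, this method chooses the widely approved proposal $b$ in (1), both before and after the newcomers vote. The opening example of Camps, Mora and Saumell is

$$25:\ a>0>b\,,\qquad 35:\ b>a>0\,,\qquad 40:\ 0>b>a\,. \tag{3}$$

There we get $s_a=-5$ and $s_b=-30$. So the default is chosen, as it is by the path-revised approval choice.

### 2.5 Comparison of methods

Table 1 refers to complete ballots and $m\ge4$. Its entries are justified in §A.6. Each of the four conditions is the only one that fails in some row, so none of them can be dropped from the second assertion of Theorem 1.

| | Concordance | Participation | Near-unanimity | Homogeneity | Adopts only approval winners |
|---|:-:|:-:|:-:|:-:|:-:|
| Approval choice | √ | √ | √ | √ | √ |
| Swiss procedures | √ | × | √ | √ | × |
| Preference-approval voting | √ | × | √ | √ | × |
| Approval voting with a runoff | √ | × | √ | √ | × |
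| Schulze's method | √ | × | √ | √ | × |
| Path-revised approval choice | √ | × | √ | √ | × |
| Borda count on $A_0$ | × | √ | √ | √ | × |
| Method of §2.6.1 | √ | √ | √ | × | × |
| Method of §2.6.2 | √ | √ | × | √ | × |
| Method of §2.6.3 | √ | √ | √ | √ | √ |

*Table 1. The hypotheses and the conclusion of Theorem 1.*

### 2.6 Further examples

All ballots in this subsection are complete.

**2.6.1** Fix a proposal $a$ and subtract one approval from its count. Among the proposals that then have most approvals, choose those $x$ that maximize $M_{xa}$. This method satisfies our three conditions and can choose a proposal of deficit 1. So some slack is unavoidable without homogeneity.

**2.6.2** Fix two proposals $a$ and $b$. Arrange all proposals by their approvals, breaking ties in a fixed order. Choose the first one, except when it is $a$ and $M_{a0}+M_{ab}<0$. In that case choose $b$ if it comes second, and the default otherwise. This homogeneous method satisfies concordance and participation, and it can choose $b$ with an arbitrarily large deficit.

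**2.6.3** Choose the options that maximize the scores

$$s_x=M_{x0}\quad(x\in A),\qquad s_0=\tfrac34\,\min_{x\in A}\,\max_{v\in A_0}M_{vx}.$$

This method satisfies all the hypotheses of Theorem 1. In (3), with any further proposals placed last on every ballot, it gives $s_0=22.5$ and $s_a=20$. So it keeps the status quo although $a$ is approved by a majority. Preferences can therefore affect whether a proposal is adopted, which is why Corollary 1 needs an assumption about the default.

**2.6.4** The path-revised approval choice violates participation already for three proposals, where Theorem 3 provides an alternative. Take the four ballots

$$b>c>a>0,\qquad c>a>0>b,\qquad a>0>b>c,\qquad 0>b>c>a.$$

All path scores equal 3, so all options are chosen. Now add the ballot $b>a>c>0$. The path scores $V^*_{bc}$ and $V^*_{a0}$ become 4 and the others stay at 3. So $a$ becomes the only choice, and the new voter has eliminated their own favourite.

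## 3 Concluding remarks

Relaxing the Condorcet principle in favour of approval does little to remove the no-show paradox. Take four or more proposals and a homogeneous method that satisfies near-unanimity. If the method ever adopts a proposal with fewer approvals than another, then it either rewards some abstentions or sometimes fails to single out a proposal that wins on both counts. For two or three proposals, as in the usual Swiss referendum, method (2) avoids both defects.

This may well be a price worth paying for the use of preferences. The point of Theorem 1 is that, under its hypotheses, no better design of a shortlist or of a revision of the scores can avoid it.

Our proof gives the enormous value $K=3^{100\,000}$, which we have not tried to reduce. This is immaterial for the exact statement about homogeneous methods, but it leaves open how many voters the paradox needs. We also leave open the cases of methods that choose lotteries and of ballots on which only the approved proposals can be ranked.

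## A Proofs and verifications

Sections A.1 and A.2 are about a game that involves no voting method. Section A.3 turns a winning strategy for that game into Theorems 1 and 2. The remaining sections deal with the other statements.

### A.1 A game on four proposals

Let $B$ be a set of four elements. All matrices below are antisymmetric and indexed by $B$. We write $\langle G,W\rangle=\frac12\sum_{u,v}G_{uv}W_{uv}$, $\|W\|^2=\langle W,W\rangle$ and $|W|=\max_{u,v}|W_{uv}|$. For a strict ranking $r$ of $B$, let $[r]$ be the matrix with $[r]_{uv}=1$ whenever $r$ puts $u$ above $v$. Thus $\|[r]\|^2=6$.

A **position** $(G;x,y)$ consists of an integer matrix $G$ and an ordered pair of different elements of $B$. One may think of $G$ as the margins, $x$ as a chosen proposal and $y$ as the most approved one. We play against an opponent, and we have two kinds of move.

- **Vote.** We name a ranking $r$ that puts $x$ above $y$. The matrix becomes $G+[r]$. The opponent may keep $x$ or replace it by any element that $r$ puts above $x$.
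- **Question.** We name an element $z\notin\{x,y\}$. The opponent must replace the pair $(x,y)$ by either $(x,z)$ or $(z,y)$. The matrix does not change.

We **win** on reaching a position where $G_{yz}\ge1$ for every $z\neq y$.

**Lemma 1.** *Let $D$ be a strongly connected directed graph on $B$. With at most two questions we can make the pair $(x,y)$ an arc of $D$.*

*Proof.* A shortest path from $x$ to $y$ has at most three arcs. If it has more than one, we name its second vertex $z$. Then $(x,z)$ is an arc, and $(z,y)$ is joined by a shorter path. ∎

**Lemma 2.** *Given a matrix $W$, call a ranking $r$ good if $\langle W,[r]\rangle\ge|W|$. Let $D$ have an arc $(u,v)$ whenever some good ranking puts $u$ above $v$. Then $D$ is strongly connected.*

*Proof.* Let $S$ be a non-empty proper subset of $B$. We must find an arc that leaves $S$. We refer to $S$ and $B\setminus S$ as the two sides. Call a ranking *mixed* if it contains three elements, not necessarily consecutive, whose sides alternate. A mixed ranking puts some member of $S$ above some non-member, and its reverse is also mixed. So it suffices to find a good mixed ranking.

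Take $u\neq v$ with $|W_{uv}|=|W|$, and let $p,q$ be the other two elements. If $p$ and $q$ are on the same side, then $u$ or $v$ is on the other side, and we put

$$r:\ p>u>v>q,\qquad r':\ p>v>u>q.$$

Otherwise we name them so that $q$ is on the side of $u$, and we put

$$r:\ u>v>p>q,\qquad r':\ v>u>p>q.$$

In both cases $r$ and $r'$ are mixed, and $\langle W,[r]\rangle-\langle W,[r']\rangle=2W_{uv}$. Hence one of these two inner products has absolute value at least $|W|$. Reversing a ranking changes the sign of its inner product. So one of $r$, $r'$ and their reverses is good. ∎

The next step uses the distance-reducing idea of Blackwell's (1956) approachability theorem.

**Lemma 3.** *Let $T$ be an integer matrix. From any position with $G=0$, we can reach a position with $|G-T|\le3$ in at most $\frac32\|T\|^2$ moves.*

*Proof.* Put $W=T-G$ and suppose that $|W|\ge4$. By Lemmas 1 and 2, after at most two questions there is a good ranking $r$ that puts $x$ above $y$. We vote $r$. Then

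$$\|W-[r]\|^2=\|W\|^2-2\langle W,[r]\rangle+6\le\|W\|^2-2.$$

This can happen at most $\frac12\|T\|^2$ times, and each time takes at most three moves. ∎

### A.2 Winning the game

The following is Moulin's (1988) basic step, in the present language.

**Lemma 4.** *Suppose that $G_{yx}\ge1$ and that $G_{yx}\ge G_{zy}+2$ for both $z\notin\{x,y\}$. Then we can win with $G_{yx}-1$ votes.*

*Proof.* We vote $G_{yx}-1$ times a ranking that begins with $x>y$. The opponent cannot change $x$. The entry $yx$ becomes 1. For $z\notin\{x,y\}$, the entry $yz$ becomes $-G_{zy}+G_{yx}-1\ge1$. ∎

Now label $B$ as $\{1,2,3,4\}$, with indices modulo 4. Let $Z$ be the cyclic matrix given by $Z_{i,i+1}=128$ and $Z_{i,i+2}=0$. For the current matrix $G$, put

$$h_i=G_{i,i+1}-G_{i-1,i}.$$

**Lemma 5.** *If $|G-Z|\le63$, the pair is $(i+1,i)$ and $h_i\ge2$, then we can win in at most 190 moves.*

*Proof.* We have $65\le G_{i,i+1}\le191$, $G_{i+2,i}\le63$ and $G_{i-1,i}\le G_{i,i+1}-2$. So Lemma 4 applies. ∎

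**Lemma 6.** *If $|G-Z|\le15$ and the pair is $(i+2,i)$, then we can win in at most 239 moves.*

*Proof.* Since $Z$ is invariant under rotation of the labels, we may assume that the pair is $(3,1)$. At the start, $h_1\ge-30$ and $h_2\ge-30$.

We first vote $3>1>2>4$ sixteen times. The pair cannot change. Each vote adds 2 to $h_1$ and subtracts 2 from $h_2$. So now $h_1\ge2$ and $h_2\ge-62$.

We then vote $2>3>1>4$ thirty-two times. The pair is always $(3,1)$ or $(2,1)$, so these votes are allowed. Each of them leaves $h_1$ unchanged and adds 2 to $h_2$. So now $h_1\ge2$, $h_2\ge2$ and $|G-Z|\le15+48=63$.

If the pair is still $(3,1)$, we ask about 2, which turns it into $(3,2)$ or $(2,1)$. Lemma 5 applies to both of these pairs. ∎

**Proposition.** *From any position with $G=0$ we can win in at most $R=100\,000$ moves.*

*Proof.* Apply Lemma 3 to the matrix

$$T_{41}=116,\quad T_{12}=124,\quad T_{23}=132,\quad T_{34}=140,\quad T_{13}=T_{24}=0.$$

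This takes at most $\frac32\cdot65\,856=98\,784$ moves. The resulting matrix satisfies $|G-Z|\le12+3=15$, and $h_i\ge8-6=2$ for $i=1,2,3$.

The four arcs $(i+1,i)$ form a strongly connected graph. By Lemma 1, at most two questions make the pair one of them. For $i=1,2,3$ we win by Lemma 5.

There remains the pair $(1,4)$. We ask about 2. If the answer is $(2,4)$, we win by Lemma 6. If it is $(1,2)$, we ask about 3. The answer $(1,3)$ is covered by Lemma 6, and the answer $(3,2)$ by Lemma 5. Altogether we use at most $98\,784+4+239<R$ moves. ∎

### A.3 From the game to the theorems

We take $K=3^R$. Participation will be used in the following iterated form: if $x$ is chosen and any number of copies of a complete ballot $r$ are appended, then some option that $r$ ranks at least as high as $x$ is chosen.

*Proof of Theorem 2.* Let $P$ have $n$ ballots, and let $x\in F(P)$ and $y$ be proposals with $\alpha_y-\alpha_x\ge K\ell$. In particular, $\ell\le n$. Let $B=\{x,y,z,w\}$ be a set of four proposals that contains them. Put

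$$c=(4R+2)\,n,\qquad H=\Big\lceil\frac{2c}{1-\theta}\Big\rceil,\qquad N=2H.$$

Every ballot that we append is complete and places the proposals outside $B$ at the bottom, in a fixed order. So we only write its ranking of $B\cup\{0\}$. An appended ballot that approves all of $B$ will be called *plain*. Plain ballots do not alter the differences of approval score within $B$.

Consider a profile that consists of at least $H$ plain ballots and at most $c$ others. It has two properties.

(i) The default is not chosen. Indeed, each member of $B$ is approved on a fraction of the ballots that is at least $H/(H+c)\ge1-c/H\ge\theta$.

(ii) For $u\in B$ and $v\in A\setminus B$, each of $M_{u0}$, $M_{uv}$ and $\alpha_u-\alpha_v$ is at least $H-c$. Moreover, $H-c\ge c\ge\ell$.

We will follow the winning strategy of the Proposition from the position $(0;x,y)$, letting $F$ determine the opponent's answers. To the position $(G;x,y)$ reached after $j$ moves we attach a profile $Q$ such that:

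1. $x\in F(Q)$.
2. $3^{R-j}\ell\le\alpha_y-\alpha_u\le2n$ for every $u\in B\setminus\{y\}$.
3. $Q$ consists of $N$ plain ballots with the ranking $r$ for each vote $r$ played so far, $H$ further plain ballots, and at most $(4j+2)\,n$ other ballots, including those of $P$.

*The start.* Append to $P$ first $n$ ballots $x>y>0>z>w$, and then $H$ plain ballots headed by $x$. By participation, $x$ remains chosen. In $P$, all differences of approval score lie between $-n$ and $n$. The new ballots leave $\alpha_y-\alpha_x$ unchanged and raise both $x$ and $y$ by $n$ relative to $z$ and $w$. So now $\alpha_x\ge\alpha_z$ and $\alpha_x\ge\alpha_w$, and conditions 1–3 hold with $j=0$.

*A vote $r$.* Append $N$ plain ballots that rank $B$ according to $r$. By participation, some option $x'$ that they rank at least as high as $x$ is chosen. It belongs to $B$, and it differs from $y$ because $r$ puts $y$ below $x$. We take $x'$ as the opponent's answer. Conditions 1–3 hold with $j+1$ in place of $j$.

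*A question about $z$.* Let $w$ be the element of $B$ other than the current $x$, $y$ and $z$. Put $\delta=3^{R-j-1}\ell$, which is a positive integer since $j<R$. Write $d_u=\alpha_y-\alpha_u$. By condition 2, each of $d_x,d_z,d_w$ lies in $[3\delta,2n]$. Append $\lfloor d_z\rfloor-\delta$ ballots

$$z>0>x>y>w.$$

There are at most $2n$ of them. They leave $d_x$ and $d_w$ unchanged, and they reduce $d_z$ to a value $d\in[\delta,\delta+1)\subseteq[\delta,2\delta]$. By participation, one of $z$, $0$ and $x$ is now chosen. By (i), the default is not.

If $z$ is chosen, we take $(z,y)$ as the answer. The three differences in condition 2 are $d$, $d_x$ and $d_w$, and they all lie in $[\delta,2n]$.

Otherwise $x$ is chosen, and we take $(x,z)$ as the answer. In this case we also append $3\delta\le2n$ ballots

$$x>z>w>0>y.$$

By participation, $x$ remains chosen. The three differences in condition 2 are now

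$$\alpha_z-\alpha_y=3\delta-d,\qquad \alpha_z-\alpha_x=d_x-d,\qquad \alpha_z-\alpha_w=d_w-d,$$

and they all lie in $[\delta,2n]$.

In either case at most $4n$ ballots have been appended, so conditions 1–3 hold with $j+1$ in place of $j$.

*The end.* After $j\le R$ moves we have $G_{yu}\ge1$ for every $u\in B\setminus\{y\}$. By conditions 3 and 2, every such $u$ satisfies

$$M_{yu}\ge N G_{yu}-H-c\ge H-c\ge\ell,\qquad \alpha_y-\alpha_u\ge\ell.$$

Together with (ii), this says that $y$ is a double winner of $Q$ with lead $\ell$. Yet $F(Q)$ contains the proposal $x\neq y$.

Finally, $Q$ has at most $RN+H+c\le(2R+2)H$ ballots, and $H\le3c/(1-\theta)$. So we may take $C=3(2R+2)(4R+2)/(1-\theta)$. ∎

*Proof of Theorem 1.* If a chosen proposal had a deficit of at least $K$, then Theorem 2 with $\ell=1$ would contradict concordance. Now let $F$ be homogeneous, and let it choose from $P$ a proposal of deficit $d$. It chooses the same proposal from $kP$, where the deficit is $kd$. So $kd<K$ for every $k$, which gives $d=0$. ∎

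### A.4 The corollaries

We first record a sufficient condition for participation.

**Lemma 7.** *Let $F$ choose the maximizers of a score $s_u$ over a fixed set of options. Suppose that appending a complete ballot never decreases $s_u-s_v$ when that ballot puts $u$ above $v$. Then $F$ satisfies participation. The same holds for vector scores compared lexicographically.*

*Proof.* Let $u$ be chosen before the ballot is appended. Afterwards, no option ranked below $u$ has a higher score than $u$. So the maximum is attained at $u$ or at an option ranked above it. ∎

*Proof of Corollary 1.* Let $X(P)$ be the set of maximizers of $\alpha$, taken over $A$ in case (a) and over $A_0$ in case (b). The method $X$ satisfies participation by Lemma 7, and its other three properties are immediate.

Let $F$ be as in the statement. It satisfies near-unanimity with $\theta=\frac23$, so by Theorem 1 every proposal that it chooses is an approval winner. Together with the assumption about the default, this gives $F(P)\subseteq X(P)$ for every $P$.

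Conversely, take $u\in X(P)$. Let $r$ be a complete ballot with $u$ in first place and, if $u\neq0$, with $0$ in second place. Then $X(kP+r)=\{u\}$, and hence $F(kP+r)=\{u\}$, for every $k$. As $k$ grows, the frequencies of $kP+r$ tend to those of $P$. Upper semicontinuity gives $u\in F(P)$. ∎

*Proof of Corollary 2.* Put $\theta'=(1+\theta)/2$, and take $0<\epsilon<\frac12$ with $\theta'/(1+\epsilon)\ge\theta$. Let $E$ be the open set of frequency vectors whose entries are positive and add up to less than $\epsilon$. For each profile $P$ with integer frequencies, the vectors $\eta\in E$ for which $P+\eta$ is regular form a dense open subset of $E$. There are countably many such profiles. By Baire's theorem, a single $\eta\in E$ works for all of them.

The formula $f(P)=F(P+\eta)$ then defines a single-valued method. A double winner of $P$ has lead $\frac12$, so it remains a double winner of $P+\eta$. Hence $f$ satisfies concordance. By the choice of $\epsilon$, it satisfies near-unanimity with the fraction $\theta'$.

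By hypothesis, there is a proposal $x$ and a non-empty open set of vectors on which $x$ is the only choice and has a positive deficit. This set contains a rational point. By homogeneity we get a regular integer profile $P$ with the same two properties. For all large $k$ we have $f(kP)=F(P+\eta/k)=\{x\}$, so the deficits of the proposals chosen by $f$ are unbounded.

By the first assertion of Theorem 1, $f$ violates participation at some profile $P'$ and complete ballot $r$. It suffices to take $U=P'+\eta$. ∎

### A.5 Two or three proposals

*Proof of Theorem 3.* The scores (2) are continuous and positively homogeneous functions of the frequencies. This gives homogeneity and upper semicontinuity.

If $y$ is a double winner, then $\mu_y>0>\mu_x$ for every other proposal $x$. So $s_y=M_{y0}$ exceeds both $0$ and $M_{x0}\ge s_x$. This is concordance.

If $x$ is approved on a fraction $\theta$ or more of $n$ ballots, then $s_x\ge(2\theta-1-2\lambda)\,n$. So near-unanimity holds whenever $\frac12+\lambda<\theta<1$.

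For participation, we check the condition of Lemma 7. A complete ballot changes each $\mu_x$ by at most 1. It adds exactly 1 for its first proposal and subtracts exactly 1 for its last one. Suppose that it puts the proposal $u$ above the proposal $v$. Since $m\le3$, either $u$ is its first proposal or $v$ is its last. So $\mu_u-\mu_v$ does not decrease; this is the reason behind Moulin's positive result for maximin. The difference $M_{u0}-M_{v0}$ does not decrease either, and hence neither does $s_u-s_v$. As for the default, $s_u-s_0$ increases by at least $1-2\lambda$ if $u$ is approved, and decreases by at least $1-2\lambda$ otherwise.

For monotonicity, let the margins of a proposal $x$ over other options increase. Then neither $M_{x0}$ nor any difference $\mu_x-\mu_z$ decreases, and $M_{z0}$ is unchanged for the other proposals $z$. So no difference $s_x-s_u$ with $u\in A_0$ decreases. If it is the margins of the default that increase, then the $\mu_z$ are unchanged and no $s_z$ increases.

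Finally, take $k$ ballots $b>a>0$ and one ballot $a>0>b$, with the third proposal, if any, last on all of them. For $k\ge2$ we get $s_b=k-1$ and $s_a=k+1-2\lambda(k-1)$. As soon as $\lambda(k-1)>1$, the only choice is $b$, whose deficit is 1. ∎

### A.6 The entries of Table 1

Homogeneity is evident wherever it is claimed. We check the other positive entries and the crosses in the last column. The remaining cross in each row then follows from Theorem 1.

**The last column.** Consider the following profile, with all other proposals last on every ballot:

$$3:\ b>a>0\,,\qquad 1:\ a>0>b\,,\qquad 1:\ 0>b>a\,. \tag{4}$$

Here $a$ has four approvals, while $b$ has three and is the Condorcet winner. The three shortlist methods, Schulze's method, the Borda count and the method of §2.6.1 all choose $b$. Also, $V^*_{a0}=V^*_{b0}=4$ and $V^*_{0a}=V^*_{0b}=2$, so $b$ is a path-revised approval choice, together with $a$. The method of §2.6.2 chooses $b$ once another ballot $0>b>a$ is added.

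**The shortlist methods.** A double winner is on the shortlist and beats all its other members, so it is the only choice. The default is not chosen when some proposal has a majority of approvals.

**The path methods.** Let $y$ be a double winner of a profile with $n$ ballots. Every link out of $y$ has strength above $n/2$, and every link into $y$ has strength below $n/2$. So $V^*_{yx}>n/2>V^*_{xy}$ for every option $x\ne y$, and Schulze's method chooses $y$ alone.

Now let $x$ be another proposal. A path from $x$ to $0$ either passes through $y$ or ends with a link $z0$ with $z\neq y$. In both cases its strength is below $V_{y0}$. Hence $V^*_{x0}<V^*_{y0}$. Moreover, $V^*_{0x}\ge\min(V^*_{0y},V_{yx})=V^*_{0y}$. So $y$ is also the only path-revised approval choice.

For near-unanimity, observe that a ballot supports at most $k-1$ links of a cycle through $k\le m+1$ different options. So every such cycle has a link of strength at most $mn/(m+1)$. If $V_{x0}>mn/(m+1)$, it follows that $V^*_{0x}\le mn/(m+1)<V^*_{x0}$. Then neither method chooses the default.

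**The approval choice and the Borda count.** The approval choice was dealt with in §A.4. The Borda count satisfies participation by Lemma 7. A ballot gives $x$ at least one point more than $0$ if it approves $x$, and at most $m$ points fewer otherwise. So near-unanimity holds whenever $m/(m+1)<\theta<1$.

**The method of §2.6.1.** It never chooses the default. A ballot that puts $u$ above $v$ decreases neither $\alpha_u-\alpha_v$ nor $M_{ua}-M_{va}$, so the lexicographic form of Lemma 7 applies. A double winner other than $a$ has strictly the highest modified count. If $a$ is a double winner, it at least shares the highest modified count, and $M_{aa}=0>M_{xa}$ for every other proposal $x$.

**The method of §2.6.2.** Put $\sigma=M_{a0}+M_{ab}$, and call a profile exceptional if $a$ comes first and $\sigma<0$. A profile with a double winner is not exceptional, which gives concordance.

For participation, append a ballot $r$. If a proposal $v$ overtakes a proposal $u$ in the approval order, then $r$ has $v>0>u$. If $\sigma$ increases, then $r$ puts $a$ above both $0$ and $b$. If $\sigma$ decreases, then $r$ puts $a$ below both. There are four cases.

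- *Neither profile is exceptional.* The new choice equals the old one or has overtaken it.
- *Both are exceptional.* If the choice passes from $0$ to $b$, then $b$ has overtaken some proposal, so $r$ has $b>0$. If it passes from $b$ to $0$, then $b$ has been overtaken, so $r$ has $0>b$.
- *Only the new profile is exceptional.* If the old choice was $a$, then $\sigma$ has decreased, so $r$ prefers both $0$ and $b$ to $a$. If it was $t\neq a$, then $a$ has overtaken $t$, so $r$ has $0>t$. In the latter case, if $b$ is now chosen, then it equals $t$ or has overtaken it.
- *Only the old profile is exceptional.* If the new choice is $a$, then $\sigma$ has increased, so $r$ prefers $a$ to both $0$ and $b$. If it is $t\neq a$, then $t$ has overtaken $a$, so $r$ has $t>0$. In the latter case, if $b$ was chosen before, then $t$ equals $b$ or has overtaken it.

In every case, $r$ ranks the new choice at least as high as the old one.

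**The method of §2.6.3.** Every chosen proposal maximizes $M_{x0}$ over $A$. A ballot changes $s_0$ by at most $\frac34$, and it changes the score of each proposal by $+1$ or $-1$ according to whether it approves that proposal. So Lemma 7 applies. If there is a double winner, then $s_0=0$, which gives concordance. Since $s_0\le\frac34n$, near-unanimity holds with $\theta=\frac9{10}$.
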